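# The Minimax Risk of Compression-Based Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a family of tasks can be learned when all that is known about them is that they share a compressed representation. We work in the model of Vera, Rey Vega and Piantanida, in which the task index is side information at the decoder and complexity is measured by the Wyner–Ziv rate. For an arbitrary prescribed relevance-rate curve, we find the minimax excess log-loss with its exact leading constant. The result holds when the numbers of examples per input and per task are large but the sample is small compared with the number of input–task pairs. The risk is the intercept of a supporting line of the curve, and the slope of that line solves an explicit water-filling equation. The rate at the point of contact is non-decreasing in the sample size. A single learner attains this risk without knowing the curve. We also solve the problem for equiprobable inputs, where dependence between inputs and tasks can raise the risk by a factor of $4/3$. Finally, the penalized information bottleneck criterion itself is shown to be minimax within a factor $O(\log\log n)$.

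## I. Introduction

A learner that faces many tasks rarely sees every input under every task. It can predict the missing labels only if the tasks have something in common. One way to express this is to assume that a short description of the input serves all of them.

Vera, Rey Vega and Piantanida [1] gave this idea an information-theoretic form. An encoder maps the input $X$ to a representation $U$. A decoder sees $U$ and the task $Z$, and predicts the label $Y$. The tradeoff between the relevance $I(Y;U|Z)$ and the rate $I(X;U|Z)$ is the information bottleneck (IB) [2] with decoder side information [3]. Their experiments showed that the excess risk is smallest at an intermediate rate, which grows with the training set. They left the statistical theory of this effect open.

The basic question is therefore the following. Given the relevance-rate curve and the number of examples, what excess risk can be guaranteed, and which point of the curve governs it?

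### A. Related work

Shamir, Sabato and Tishby [4] bounded the deviations of the empirical IB functionals. Later generalization bounds involve the mutual information between input and representation [5], [6], or a description length of the representation [7]. These bounds do not identify the minimax excess risk.

Two earlier results are close to parts of ours. Seldin and Tishby [8] proved PAC-Bayesian bounds for co-clustering. There an encoder costs $|\mathcal X|\,I(X;U)$, with the information computed for uniform $X$, and a further term counts the cells of the decoder. Hafez-Kolahi *et al.* [9] showed that classification from a fixed feature of entropy $H$ needs between $2^{(H-1)/\epsilon}$ and roughly $2^{6H/\epsilon}/\epsilon^2$ examples. Both effects appear in our formula, which gives their exact constants and their interaction.

In Bayesian models, Baxter [10] analyzed multi-task learning through mutual information. Jeon, Zhu and Van Roy [11] bounded regret above and below by the rate-distortion function of the unknown environment under a known prior. Stiles and Wornell [12] studied the Gaussian multi-task IB at the population level. In form, our theorem resembles Pinsker's exact minimax theorem for ellipsoids [13].

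We borrow three tools. The first is the progressive mixture rule with an exchangeable prior [14], [15]. The second is the Poisson matching lemma of Li and Anantharam [16]. The third is the hashing of a simulated message, as in Braverman and Rao [17]. We prove the versions that we need.

### B. Our contribution

Theorem 1 gives the exact first-order minimax excess risk over all sources whose relevance-rate curve is at least as good as a given one. There is no restriction on the marginals, the label noise, the dependence between inputs and tasks, or the size of the representation alphabet. The theorem supports the choice of the *conditional* rate in [1]. Although $I(X;U)=I(X;U|Z)+I(U;Z)$, the second term, however large, does not enter the minimax risk.

Theorem 2 treats equiprobable inputs, for which the optimal multiplier has a closed form. Theorem 3 analyzes the penalized criterion of [1].

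Section II states these results and defines the learner, and Section III analyzes it. Section IV evaluates the formula on examples, and Section V concludes. The converse and the proofs of Theorems 2 and 3 are in the Appendices.

## II. Problem Definition and Main Result

### A. Notation and conventions

All alphabets are finite, with $N=|\mathcal X|$, $T=|\mathcal Z|$ and $q=|\mathcal Y|\ge2$. The value of $q$ is fixed, and **logarithms are to base $q$**, so the unit is the bit for binary labels. Relative entropy is written $\mathcal D(\cdot\|\cdot)$, and $a_+=\max\{a,0\}$.

The training set consists of $n$ i.i.d. triples from a source $P=P_{XYZ}$. Its input–task pairs form the *design*. We put
$$
m=\frac nN,\qquad t=\log\frac nT,\qquad \theta=\frac1t,\qquad w=\min\{m,t\}.
$$
Thus $m$ is the number of examples per input and $t$ is the logarithm of the number per task. The letter $C$ denotes constants that depend only on $q$. Throughout, $w$ exceeds a sufficiently large such constant.

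### B. Excess risk and the relevance-rate function

A learner maps the training set to an encoder $P_{U|X}$ and a decoder $P_{\hat Y|UZ}$. As in [1], its excess risk is
$$
\mathrm{Exc}(P)=\mathbb E\big[-\log P_{\hat Y|UZ}(Y|U,Z)\big]-H(Y|XZ),
$$
where $(X,Y,Z)$ is a fresh triple. We also average over the training set. A predictor $\hat P(y|x,z)$ is the special case $U=X$. By Jensen's inequality, averaging the decoder over $U$ never increases the risk, so lower bounds need only be proved for predictors.

Let $L(R,P)$ be the maximum of $I(Y;U|Z)$ over encoders with $I(X;U|Z)\le R$. The information lost at rate $R$ is
$$
D_P(R)=I(X;Y|Z)-L(R,P)=\min_{I(X;U|Z)\le R} I(X;Y|UZ).
$$

**Definition 1.** A *profile* is a continuous, convex, non-increasing function $\Delta:[0,\infty)\to[0,1]$. The class $\mathcal P(\Delta)$ consists of all sources with $D_P\le\Delta$.

By [1, Lemma 1], the relevance-rate region is closed and convex, and $|\mathcal U|\le N+1$ suffices. Hence $D_P$ is itself a profile.

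For a profile $\Delta$, let $g=-\Delta'$ be the magnitude of its slope. For $\sigma>0$, define
$$
\Phi_\Delta(\sigma)=\min_{R\ge0}\{\Delta(R)+\sigma R\}=\Delta(\infty)+\int_0^\infty\min\{g(R),\sigma\}\,dR, \tag{1}
$$
and put $\Phi_\Delta(\infty)=\Delta(0)$. This function is concave and non-decreasing. For $\Delta=D_P$ we write
$$
\Phi_P(\sigma)=\min_{P_{U|X}}\{I(X;Y|UZ)+\sigma I(X;U|Z)\}.
$$
In the notation of [1], this equals $I(X;Y|Z)-V_\lambda/\lambda$ with $\lambda=1/(1+\sigma)$. By convex duality, $P\in\mathcal P(\Delta)$ if and only if $\Phi_P\le\Phi_\Delta$.

### C. The minimax theorem

Define
$$
\varphi(v)=\begin{cases}0,& v\le\theta,\\ 4\theta(v-\theta),&\theta\le v\le2\theta,\\ v^2,& v\ge 2\theta,\end{cases}
\qquad
\Psi(\sigma)=\int_0^\infty\varphi\big(\min\{g(R),\sigma\}\big)\,dR .
$$

**Definition 2.** The *water level* of $\Delta$ and the associated risk are
$$
\sigma^*=\sup\{\sigma:\Psi(\sigma)\le 1/m\},\qquad E^*=\Phi_\Delta(\sigma^*). \tag{2}
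$$

The function $\Psi$ is continuous and $\Psi(\theta)=0$. Therefore $\sigma^*\ge\theta$, and $\Psi(\sigma^*)=1/m$ whenever $\sigma^*$ is finite.

**Theorem 1.** *Fix $\rho\in(0,1]$, and let $\Delta$ be a profile with $\Delta(\rho)\ge\rho$.*

1. *Algorithm 1 below, which does not depend on $\Delta$, satisfies*
$$
\sup_{P\in\mathcal P(\Delta)}\mathrm{Exc}(P)\le\Big(1+\frac{C\log w}{\rho\sqrt w}\Big)E^* .
$$

2. *If $w\to\infty$ and $n/(NT)\to0$, then*
$$
\inf_{\text{learners}}\ \sup_{P\in\mathcal P(\Delta)}\mathrm{Exc}(P)=(1+o(1))\,E^* .
$$
*The convergence is uniform in $\Delta$, which may vary with $n$.*

Every fixed non-zero profile satisfies the hypothesis for some $\rho$. Taking $\Delta=D_P$ in claim 1 gives a bound for an individual source in terms of its own curve. The lower bound in claim 2 already holds for sources with $X$ independent of $Z$.

**Remark 1 (The critical rate).** Let $R^*=\inf\{R>0:g(R)\le\sigma^*\}$. For finite $\sigma^*$,
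$$
E^*=\Delta(R^*)+\sigma^*R^* .
$$
The first term is the information lost at rate $R^*$, and $\sigma^*$ is the statistical price of one unit of rate. As $n$ grows with the alphabets fixed, $\varphi$ is pointwise non-decreasing and $1/m$ decreases. Hence $\sigma^*$ is non-increasing and $R^*$ is non-decreasing in $n$. This is the minimax counterpart of the trend observed in [1].

For equiprobable inputs the slope no longer depends on the profile. Define
$$
\beta(k)=\min_{0\le s\le1}\{ks^2+t(1-s)\}=\begin{cases}k,&k\le t/2,\\ t-t^2/(4k),&k\ge t/2.\end{cases} \tag{3}
$$

**Theorem 2.** *Assume the conditions of Theorem 1, claim 2. Over each of the following subclasses of $\mathcal P(\Delta)$, the minimax excess risk is*
$$
(1+o(1))\,\Phi_\Delta(1/b)+O(m^{-1}\log m),
$$
*and Algorithm 1 attains it.*

1. *For sources with $X$ uniform and independent of $Z$, this holds with $b=\min\{m,t\}$.*
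2. *For all sources with $X$ uniform, it holds with $b=\beta(m)$, provided that $T\ge n^{1/3}$.*

Next we consider the learner of [1]. The *penalized IB learner* takes an encoder that globally minimizes the empirical criterion $\hat H(Y|UZ)+\sigma\hat I(X;U|Z)$. To avoid infinite losses, it uses the smoothed decoder $(1-1/w)\hat P_{Y|UZ}+1/(qw)$. Conditional distributions left undefined by the sample are chosen arbitrarily.

**Theorem 3.** *Let $\Lambda=\log(qw)$ and $\sigma\ge12\Lambda/t$. For every source, the penalized IB learner satisfies*
$$
\mathrm{Exc}(P)\le\Phi_P(\sigma)+C\Big(\sigma+\frac{\Lambda^2}{m\sigma}\Big).
$$
*If $\Delta(\rho)\ge\rho$ and $\sigma=12\Lambda\min\{1,\sigma^*\}$, its excess risk on $\mathcal P(\Delta)$ is at most $C\rho^{-1}E^*\log w$.*

Since $w\le\log n$, this is within a factor $O(\log\log n)$ of $E^*$.

### D. A learning algorithm

Set $\ell=\lfloor q^t/t^3\rfloor$ and $B=\lceil q^{2t}\rceil$. Let $\mathcal N$ be the set of pmfs on $\mathcal Y$ whose entries are positive multiples of $1/(B+q)$. For every pmf $p$ there is $p'\in\mathcal N$ with $p'\ge p/(1+q/B)$. To find it, start from the numerators $\lfloor Bp(y)\rfloor+1$ and distribute the remainder.

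A *table* $\tau$ gives each task an ordered list of $\ell$ entries. Each entry consists of a *name* in $\{1,\dots,B\}$ and a pmf in $\mathcal N$. Thus
$$
\log\#\{\text{tables}\}\le CT\ell t\le Cn/t^2. \tag{4}
$$
A *model* $h=(\tau,\chi)$ is a table together with a map $\chi:\mathcal X\to\{1,\dots,B\}\cup\{\bot\}$. Its prediction $h(\cdot|x,z)$ is the pmf of the first entry in the list of $z$ that has the name $\chi(x)$. If there is no such entry, the prediction is uniform.

For integers $j\ge1$, let
$$
\omega(j)=\frac{2^{-d}}{(d+1)(d+2)},\qquad d=\lfloor\log_2 j\rfloor .
$$
This is a non-increasing pmf, and
$$
-\log\omega(j)\le\log j+2\log(2+\log_2j). \tag{5}
$$

A design determines a prior $\pi$ on models. The table is uniform. Given the table, the values $\chi(x)$ are independent and are drawn as follows.

- An input absent from the design receives $\bot$.
- Any other input receives $\bot$ with probability $1/2$.
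- With the remaining probability, it picks one of its occurrences uniformly and a position $j\sim\omega$. It then copies the name at position $j$ in the list of that occurrence's task, or receives $\bot$ if $j>\ell$.

This prior does not depend on the order of the design.

---

**ALGORITHM 1:** Mixture of binned representations.

**Input:** the training set and a query $(x,z)$.

1. Append $(x,z)$ to the design and form the prior $\pi$.
2. For $i=0,\dots,n$, compute $\pi_i(h)\propto\pi(h)\prod_{r\le i}h(y_r|x_r,z_r)$.

**Output:** $\hat P(\cdot|x,z)=\frac1{n+1}\sum_{i=0}^n\sum_h\pi_i(h)\,h(\cdot|x,z)$.

---

## III. Algorithm Analysis

The prior describes an input by its position in the list of one task in which it occurs. We will see that the logarithm of this position is controlled by the conditional rate.

### A. Three lemmas

**Lemma 1.** *Algorithm 1 satisfies*
$$
(n+1)\,\mathrm{Exc}(P)\le\mathbb E\min_h\Big\{\sum_{i=1}^{n+1}\mathcal D\big(P_{Y|X_iZ_i}\,\|\,h(\cdot|X_i,Z_i)\big)-\log\pi(h)\Big\}, \tag{6}
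$$
*where the expectation is over a design of $n+1$ i.i.d. pairs.*

*Proof.* By convexity, the risk is at most the average risk of the $n+1$ posterior predictors. Exchanging the test triple with triple $i+1$ changes neither the prior nor the first $i$ triples. So the $i$-th predictor may be evaluated on triple $i+1$. The sum of the risks then telescopes to
$$
\mathbb E\Big[-\log\sum_h\pi(h)\prod_{i=1}^{n+1}h(Y_i|X_i,Z_i)\Big].
$$
Given the design, keep only the term that attains the minimum in (6), and average over the labels. ∎

The next lemma is a finite-alphabet form of Poisson matching [16].

**Lemma 2.** *Let $W(u|x)$ and $Q(u|z)$ be channels with a common finite output alphabet $\mathcal U$. There are a random map $v:\mathcal X\to\mathcal U$ with $v(x)\sim W(\cdot|x)$, and a random ordering of $\mathcal U$ for each $z$, with the following property. If $K(x,z)$ is the position of $v(x)$ in the ordering of $z$, then for all $x,z$ and $c\ge e$,*
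$$
\mathbb E\log\Big(1+\frac{K(x,z)-1}{c}\Big)\le\mathcal D\big(W(\cdot|x)\|Q(\cdot|z)\big)+\log\Big(1+\frac ec\Big).
$$

*Proof.* Let $\xi_u$ be i.i.d. standard exponential variables. Let $v(x)$ minimize $\xi_u/W(u|x)$, and let task $z$ order the symbols by increasing $\xi_u/Q(u|z)$, with ties broken in a fixed way.

Fix $x,z$ with finite divergence, and put $r(u)=W(u|x)/Q(u|z)$. The minimum $S=\min_u\xi_u/W(u|x)$ is standard exponential and independent of $v(x)$. Given $S$ and $v(x)=u$, each $\xi_{u'}-SW(u'|x)$ with $u'\ne u$ is standard exponential. The symbol $u'$ precedes $u$ only if $\xi_{u'}<S\,r(u)Q(u'|z)$. This event has conditional probability at most $S\,r(u)Q(u'|z)$. Hence
$$
\mathbb E[K-1\mid v(x)=u]\le r(u).
$$
By Jensen's inequality, the expectation in the lemma is at most $\sum_uW(u|x)\log(1+r(u)/c)$. Finally,
$$
\log\Big(1+\frac rc\Big)\le\Big(\log\frac re\Big)_++\log\Big(1+\frac ec\Big),
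\qquad
r\Big(\log\frac re\Big)_+\le r\log r-(r-1)\log e .
$$
The mean of the last expression under $Q(\cdot|z)$ is the divergence. ∎

**Lemma 3.** *For $k,\sigma>0$, $a,d\ge0$ and $f\in[0,1]$,*
$$
\min\{1,\ d+f+a/k\}\le d+\sigma\big[(1-f)a+ft\big]+\big(1-\sigma\beta(k)\big)_+ .
$$
*If $f\in\{0,1\}$, then $\beta(k)$ may be replaced by $\min\{k,t\}$.*

*Proof.* We first show that
$$
(1-f)a+ft\ge\beta(k)\min\{1,f+a/k\}. \tag{7}
$$
At $a=0$ this follows from $\beta(k)\le t$. At $a=k(1-f)$ it follows from (3) with $s=1-f$. Between these points both sides are affine in $a$. Beyond them the right side is constant and the left side is non-decreasing. For $f\in\{0,1\}$, inequality (7) with $\min\{k,t\}$ is immediate.

Let $c\le1$ be the left side of the lemma. By (7),
$$
d+\sigma[(1-f)a+ft]\ge c\min\{1,\sigma\beta(k)\}\ge c-(1-\sigma\beta(k))_+ .\qquad∎
$$

### B. An oracle inequality

Let $k_x$ count the occurrences of $x$ among $n+1$ examples, and define
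$$
\Gamma(\sigma)=\frac1{n+1}\,\mathbb E\sum_xk_x\big(1-\sigma\beta(k_x)\big)_+ .
$$
The next lemma lets different inputs use different points of the relevance-rate curve. This freedom is what yields the exact constant.

**Lemma 4.** *For every source, every $J\le\lceil w\rceil$ and all $\sigma_1,\dots,\sigma_J>0$, Algorithm 1 satisfies*
$$
\mathrm{Exc}(P)\le\frac1J\sum_{j=1}^J\Big[\Big(1+\frac{C\log t}t\Big)\Phi_P(\sigma_j)+\Gamma(\sigma_j)+\frac{C\min\{1,\sigma_j\}}{w}\Big]+C\Big(\frac{\log m}m+\frac1{t^2}\Big).
$$
*If $X$ and $Z$ are independent, then $\beta(k)$ may be replaced by $\min\{k,t\}$ in $\Gamma$.*

*Proof.* Let $U_j$ attain $\Phi_P(\sigma_j)$. For $\sigma_j\ge1$, data processing allows us to take $U_j$ constant. Apply Lemma 2 to $P_{U_j|X}$ and $P_{U_j|Z}$, obtaining $v_j$ and $K_j$. Put
$$
A_j(x,z)=\log\Big(1+\frac{K_j(x,z)-1}w\Big),\qquad t'=\log\frac{\ell}{Jw}.
$$
Then $t-C\log t\le t'\le t$.

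Fix the design and these random objects. For an input $x$ with $k=k_x\ge1$, define the following quantities over its occurrences $(x,z_i)$:

- $d_j$ is the average of $\mathcal D(P_{Y|x,z_i}\|P_{Y|U_j=v_j(x),Z=z_i})$;
- $\bar A_j$ and $a_j$ are the average and the minimum of $A_j(x,z_i)$;
- $f_j$ is the fraction of occurrences with $A_j(x,z_i)>t'$.

Set $c_x=\min\{1,\min_j(d_j+f_j+a_j/k)\}$.

*Construction of a model.* In each task, interleave the $J$ orderings. The symbol $(j,u)$ goes to position $J(K-1)+j$ when $u$ has position $K$ in the $j$-th ordering. Keep the first $\ell$ positions and fill any gaps with dummy symbols.

Give every symbol an independent uniform name, the same in all tasks. In the list of $z$, attach to $(j,u)$ an element of $\mathcal N$ that dominates $P_{Y|U_j=u,Z=z}/(1+q/B)$. Where this conditional is undefined, the choice is arbitrary.

If $c_x=1$, put $\chi(x)=\bot$. Otherwise choose $j$ attaining $c_x$, and let $\chi(x)$ be the name of $(j,v_j(x))$.

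*Cost of the model.* An input with $\chi(x)=\bot$ contributes at most $k+\log2$ to the braces in (6).

For any other input, $f_j<1$ and $a_j\le\min\{t',k\}$. The position of its symbol in task $z_i$ is at most $Jw\,q^{A_j(x,z_i)}$. The symbol is therefore listed whenever $A_j(x,z_i)\le t'$. Using the occurrence that attains $a_j$, together with (5), we obtain
$$
-\log\pi(\chi(x)|\tau)\le a_j+C\log(kw).
$$
At each occurrence, the probability that another listed symbol has the name $\chi(x)$ is at most $\ell/B$. In that event the divergence is at most $\log(B+q)$. Otherwise, a listed symbol yields its term of $d_j$ plus at most $\log(1+q/B)$, and an unlisted symbol yields at most $1$. The expected sum of the divergences at $x$ is thus at most $k(d_j+f_j+C/t^2)$.

By concavity, $\sum_{x:k_x\ge1}\log(k_xw)\le CN\log m$. Adding the table cost (4) and averaging over the names, we find that the minimum in (6) is at most
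$$
\sum_xk_xc_x+CN\log m+Cn/t^2 . \tag{8}
$$

*Averaging.* We have $(1-f_j)a_j+f_jt\le(t/t')\bar A_j$. Lemma 3 therefore gives, for every $j$,
$$
c_x\le d_j+\sigma_j\frac t{t'}\bar A_j+\big(1-\sigma_j\beta(k_x)\big)_+ .
$$
Multiply by $k_x$, sum over $x$, and take expectations. The first term gives $(n+1)I(X;Y|U_jZ)$. By Lemma 2,
$$
\mathbb E\sum_xk_x\bar A_j\le(n+1)\big(I(X;U_j|Z)+C/w\big),
$$
and the left side vanishes when $U_j$ is constant. Averaging over $j$ and substituting in (8) proves the bound.

If $X$ and $Z$ are independent, the orderings do not depend on the task. Then $f_j\in\{0,1\}$, and the second form of Lemma 3 applies. ∎

### C. Choice of the multipliers

We first record some lower bounds on $E^*$. The condition $\Delta(\rho)\ge\rho$ implies $\Phi_\Delta(\sigma)\ge\rho\min\{1,\sigma\}$. The inequality $\varphi(v)\le v^2$ implies $\Psi(\sigma)\le\sigma\Phi_\Delta(\sigma)$. Hence
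$$
E^*\ge\rho\min\{1,\sigma^*\},\qquad \sigma^*E^*\ge\frac1m,\qquad E^*\ge\rho\max\Big\{\frac1t,\frac1{\sqrt m}\Big\}. \tag{9}
$$
The third bound follows from the first two and $\sigma^*\ge\theta$.

*Proof of Theorem 1, claim 1.* If $\sigma^*=\infty$, use Lemma 4 with $J=1$ and $\sigma_1=1$. Then $\Gamma(1)=0$ and $\Phi_P(1)\le E^*$, and (9) absorbs the remainders.

Suppose that $\sigma^*$ is finite, and let $s=\max\{\sigma^*,2\theta\}$. Let $\kappa(v)=\theta$ for $v\le2\theta$ and $\kappa(v)=v$ otherwise. Let $\mu$ be the image under $\kappa$ of the uniform law on $[0,s]$. This law has two properties.

First, for all $k>0$,
$$
k\int\big(1-\sigma\beta(k)\big)_+\,\mu(d\sigma)\le\frac1{2s}. \tag{10}
$$
For $k\le t/2$, the integrand is $(1-\sigma k)_+$, which is affine on $[0,2\theta]$. The integral is then the same as under the uniform law, and so is at most $1/(2sk)$. For $k>t/2$, we have $\beta(k)\ge t/2$, so only the atom at $\theta$ contributes. Its contribution is $(2\theta/s)\,t/(4k)=1/(2sk)$. Summing (10) over the inputs gives $\int\Gamma\,d\mu\le1/(2sm)$.

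Second,
$$
\int\Phi_\Delta\,d\mu+\frac1{2sm}=E^* . \tag{11}
$$
Indeed, for $v\in[0,s]$,
$$
v-\int\min\{v,\sigma\}\,\mu(d\sigma)=\frac1s\Big[2\theta(v-\theta)_++\tfrac12(v-2\theta)_+^2\Big]=\frac{\varphi(v)}{2s}.
$$
Take $v=\min\{g(R),s\}$ and integrate over $R$. By (1), this gives $\Phi_\Delta(s)-\int\Phi_\Delta\,d\mu=\Psi(s)/(2s)$, which is (11) when $\sigma^*\ge2\theta$. When $\sigma^*<2\theta$, the law $\mu$ is the point mass at $\theta$. In that case (11) follows from
$$
1/m=\Psi(\sigma^*)=4\theta\,[\Phi_\Delta(\sigma^*)-\Phi_\Delta(\theta)].
$$

Now take $J=\lceil w\rceil$ and $\sigma_j=\kappa(js/J)$, so that $\sigma_j\le\sigma^*$. The functions $\kappa$ and $\Phi_\Delta$ are non-decreasing, and $\Gamma$ is non-increasing. Therefore
$$
\frac1J\sum_j\big[\Phi_\Delta(\sigma_j)+\Gamma(\sigma_j)\big]\le\int(\Phi_\Delta+\Gamma)\,d\mu+\frac{E^*}J\le\Big(1+\frac1J\Big)E^* .
$$
By (9), the other terms in Lemma 4 add up to at most
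$$
\frac{CE^*}\rho\Big(\frac{\log t}t+\frac1w+\frac{\log m}{\sqrt m}\Big)\le\frac{C\log w}{\rho\sqrt w}\,E^* .\qquad∎
$$

## IV. Evaluation on Examples

Throughout this section, $w\to\infty$ and $n/(NT)\to0$.

### A. One good representation

Suppose we know only that some encoder has rate at most $R$ and loses at most $\delta<1$, where $R$ is bounded away from zero. By convexity, these sources form the class $\mathcal P(\Delta)$ with $\Delta(r)=\max\{\delta,\,1-(1-\delta)r/R\}$. Solving (2) gives
$$
E^*=\min\{1,\ \delta+\psi(R)\},\qquad
\psi(R)=\begin{cases}\sqrt{R/m},&R\le t^2/(4m),\\[2pt] \dfrac Rt+\dfrac t{4m},&R\ge t^2/(4m).\end{cases} \tag{12}
$$

Take $\delta=0$ and a small target risk $\epsilon$. To first order, at least $R/\epsilon^2$ examples per input are necessary. With $\alpha R/\epsilon^2$ examples per input, where $\alpha\ge1$ is fixed, risk $(1+o(1))\epsilon$ is attainable exactly when
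$$
\log\frac nT\ge\Big(\frac{2}{1+\sqrt{1-1/\alpha}}-o(1)\Big)\frac R\epsilon .
$$
The exponent of the number of examples per task thus falls from $2R/\epsilon$ to $R/\epsilon$ as the inputs are observed more often.

### B. Power-law curves

Let $\Delta(R)=(1+R)^{-\alpha}$ with $\alpha>0$. Then $E^*\sim(1+\alpha)(R^*)^{-\alpha}$, and (2) gives
$$
R^*\sim\begin{cases}\Big(\dfrac{2\alpha^2(\alpha+1)}{2\alpha+1}\,m\Big)^{1/(2\alpha+1)},& t\gg m^{(\alpha+1)/(2\alpha+1)},\\[8pt] (\alpha t)^{1/(\alpha+1)},& t\ll m^{(\alpha+1)/(2\alpha+1)}.\end{cases}
$$
In the first regime the difficulty lies in learning the encoder. In the second it lies in learning the decoders.

### C. The effect of side information

Take uniform inputs and the profile of Section IV-A with $\delta=0$. Suppose that $\log m\ll R\ll m=t$ and $T\ge n^{1/3}$. By Theorem 2, the minimax risk is asymptotic to $R/m$ when all tasks have the same input distribution. It is asymptotic to $4R/(3m)$ when the input distribution may depend on the task. Since $\beta(m)\ge\frac34\min\{m,t\}$, the leading terms in Theorem 2 never differ by a larger factor.

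## V. Conclusions

When most input–task pairs are unobserved, the relevance-rate curve of [1] determines the minimax excess risk of multi-task learning to first order. The sample size selects a supporting line through (2), and the intercept of that line is the risk.

These are worst-case statements over a class. They do not describe the risk curve of the penalized learner on one particular source. They are also statistical rather than computational. Algorithm 1 averages exponentially many compressed models, and Theorem 3 assumes a global optimum of a problem that is NP-hard in general [18]. It remains open whether the penalized IB learner attains $E^*$ within a constant factor, and what risk is attainable in polynomial time.

## Appendix A: Proof of the Converse in Theorem 1

We use random sources of the following form. Fix $P_{XZ}$, and divide the inputs into *noise inputs* and disjoint *groups*. On a noise input the label is uniform. Each group has its own set of *clusters*, and each input $x$ of the group is assigned an independent uniform cluster $u_x$. Its label under task $z$ is $F(u_x,z)$, where the entries of $F$ are i.i.d. uniform on $\mathcal Y$.

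For a fixed design and a test pair $(x,z)$ with $x$ in a group, let $H$ be the conditional entropy of $F(u_x,z)$ given the training labels. Labels in groups are deterministic once the source is drawn. So the excess risk of any learner, averaged over the source, is at least
$$
\mathbb E\big[H\cdot\mathbf 1\{X\text{ is in a group}\}\big]. \tag{13}
$$

**Lemma 5.** *Suppose that the group of $x$ has $M$ clusters and that $(x,z)$ is not in the training design.*

1. *If $r$ training examples have task $z$ and an input in this group, then $H\ge1-r/M$.*
2. *Let $\mathcal Z_0$ be a set of tasks containing $z$, and let $x$ have at most $k$ training examples with task in $\mathcal Z_0$. Let $r$ count the training examples of other inputs of the group whose task lies outside $\mathcal Z_0$ and also occurs with $x$. If $r\le M/2$, then*
$$
H\ge1-r/M-\log\big(1+2q^{k+1}/M\big).
$$

*Proof.* 1) Condition on all clusters. With probability at least $1-r/M$, no training example reads the entry $F(u_x,z)$, which is then uniform.

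2) Condition on the clusters of the other inputs. Let $S$ be the set of clusters of the group that are not used by the $r$ examples. Then $|S|\ge M/2$, and $u_x\in S$ with probability at least $1-r/M$. Condition on this event.

The entries that $x$ reads outside $\mathcal Z_0$ are now read by no other input. Hence the labels with tasks outside $\mathcal Z_0$ are jointly independent of $u_x$ and of the restriction $F_0$ of $F$ to $\mathcal Z_0$. After $F_0$ is revealed, the only informative labels are those of $x$ on its $k'\le k$ distinct tasks in $\mathcal Z_0$.

Consider these $k'$ labels together with the test label. Their collision probability given $F_0$ has mean at most $q^{-k'-1}+2/M$. Entropy dominates collision entropy, so by Jensen's inequality their conditional entropy is at least $-\log(q^{-k'-1}+2/M)$. The $k'$ training labels have entropy at most $k'$. Subtracting proves the claim. ∎

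Fix $\epsilon\in(0,1/4)$. The limits below are taken with $\epsilon$ and $\rho$ fixed, and are uniform in $\Delta$.

*Step 1: Decomposing the profile.* Put $\bar g=\min\{g,\sigma^*\}$. Let $\nu$ be the image of the measure $\bar g(R)\,dR$ under $R\mapsto1/\bar g(R)$, with an added atom $\Delta(\infty)$ at infinity. By (1), its total mass is $E^*$, and
$$
\int\min\{1,\sigma b\}\,\nu(db)\le\Phi_\Delta(\sigma)\qquad\text{for all }\sigma>0. \tag{14}
$$
Move all mass at points $b\ge t$ to $t$. Split the mass at each $b\in(t/2,t)$ between $t/2$ and $t$, preserving its mean. The integrand in (14) is concave and non-decreasing in $b$, so (14) remains true.

The result is an atom $c_0$ at $b_0=t$ and a measure $\nu_1$ on $(0,t/2]$. The splitting sends the fraction $2(t-b)/t$ to $t/2$. Therefore
$$
\int\frac{\nu_1(db)}b=\int_0^\infty\varphi(\bar g(R))\,dR\le\frac1m .
$$

*Step 2: Discretizing.* Let $J=\lceil1/\epsilon\rceil$, and cut $\nu_1$ into $J$ consecutive pieces of equal mass, splitting atoms if necessary. For $1\le j<J$, let $c_j$ be this common mass. Let $b_j$ be the smaller of $m/\epsilon$ and the right endpoint of piece $j$. Finally, discard every index $j\ge0$ with $c_j<\epsilon E^*/J$. The remaining indices satisfy
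$$
\sum_{j\ge0}c_j\min\{1,\sigma b_j\}\le\Phi_\Delta(\sigma),\qquad
\sum_{j\ge1}\frac{c_j}{b_j}\le\frac{1+\epsilon}m,\qquad
\sum_{j\ge0}c_j\ge(1-2\epsilon)E^* . \tag{15}
$$
The first inequality compares index $j$ with piece $j+1$, and the second compares it with piece $j$.

By (9), $c_j\ge(\epsilon\rho/J)\max\{1/t,1/\sqrt m\}$. For $j\ge1$, (15) also gives $b_j\ge c_jm/(1+\epsilon)$. Thus every remaining index satisfies $b_j\to\infty$ and $\log(1/c_j)=o(b_j)$.

*Step 3: The source.* Let $Z$ be uniform and independent of $X$. Group $j$ has probability $p_j=c_j/(1+3\epsilon)$ and $M_j=\lceil q^{(1+2\epsilon)b_j}\rceil$ clusters. Its probability is spread evenly over $N_j$ inputs, where
$$
N_0=\lceil\epsilon Np_0\rceil,\qquad N_j=\lceil np_j/b_j\rceil\quad(j\ge1).
$$
By (15), $\sum_jN_j\le N(1+2\epsilon)/(1+3\epsilon)+J$. This is eventually less than $N$, because $N=q^tT/m\to\infty$. Put the remaining probability on a noise input.

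Every realization of this source lies in $\mathcal P(\Delta)$. Given $\sigma$, let $U$ reveal the cluster on the groups with $\sigma b_j<1$, and let $U=\bot$ elsewhere. Eventually,
$$
I(X;U|Z)\le H(U)\le\sum_{j:\,\sigma b_j<1}p_j\log\frac{eM_j}{p_j}\le\sum_{j:\,\sigma b_j<1}c_jb_j .
$$
Decoding $\bot$ as the uniform pmf shows that $I(X;Y|UZ)\le\sum_{j:\sigma b_j\ge1}p_j$. Hence $\Phi_P(\sigma)\le\Phi_\Delta(\sigma)$ by (15).

*Step 4: The risk.* Each input in a group has at most $m/\epsilon$ training examples in expectation. So its test pair occurs in the training design with probability at most $m/(\epsilon T)\to0$.

In group $0$, claim 1 of Lemma 5 applies with $\mathbb Er\le n/T=o(M_0)$. In a group $j\ge1$, the test input has at most $(1+\epsilon)b_j$ training examples with probability tending to one, by Chebyshev's inequality. Claim 2 then applies with $\mathcal Z_0=\mathcal Z$ and $r=0$.

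Thus $H\to1$ in probability in every group. By (13) and (15), the minimax risk is at least
$$
(1-o(1))\,\frac{1-2\epsilon}{1+3\epsilon}\,E^* .
$$
Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix B: Proof of Theorem 2

*Upper bound.* Use Lemma 4 with $J=1$ and $\sigma_1=1/((1-\eta)b)$, where $\eta=m^{-1/3}$. Both $\beta(k)$ and $\min\{k,t\}$ are concave, non-decreasing and zero at $k=0$. So only inputs with $k_x<(1-\eta)m$ contribute to $\Gamma(\sigma_1)$. The Chernoff bound gives $\Gamma(\sigma_1)\le e^{-\eta^2m/2}\le C/m$. The bound now follows from
$$
\rho\sigma_1\le\Phi_\Delta(\sigma_1)\le\Phi_\Delta(1/b)/(1-\eta).
$$

*Lower bound.* Let $c=\Phi_\Delta(1/b)\ge\rho/b$. By concavity and monotonicity, $c\min\{1,\sigma b\}\le\Phi_\Delta(\sigma)$ for all $\sigma$.

Fix $\epsilon\in(0,1/4)$. We use a random source as in Appendix A, with uniform $X$ and at most $q^{t/2}$ groups of equal size. Their total probability $p$ is chosen so that $p\le c/(1+3\epsilon)$ and $p\sim c/(1+3\epsilon)$. This is possible because eventually $cN\ge\rho q^t/t$.

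It suffices to arrange two things: that revealing the cluster costs rate at most $(1+3\epsilon)pb$, and that $H\to1$ in probability on the groups. Comparing that encoder with the constant one then gives $\Phi_P(\sigma)\le c\min\{1,\sigma b\}$, and (13) gives risk at least $(1-o(1))p$.

Suppose first that $b=m$ or $b\ge t/(1+\epsilon)$. Take one group with $M=\lceil q^{(1+2\epsilon)b}\rceil$ clusters, and let $Z$ be uniform and independent of $X$. The rate is at most $p\log(eM/p)\le(1+3\epsilon)pb$. As in Step 4 of Appendix A, $H\to1$: use claim 2 of Lemma 5 if $b=m$, and claim 1 otherwise. This proves claim 1 of the theorem. It also proves claim 2 unless $t/2<m<t/\epsilon$.

In that remaining range, put $s=t/(2m)$, so that $b=st/2+(1-s)t$. Take
$$
G=\lfloor q^{(1-\epsilon)t/2}\rfloor\ \text{groups},\qquad M=\lceil q^{(1+2\epsilon)t/2}\rceil\ \text{clusters in each}.
$$
Give each group $\lfloor T/(2G)\rfloor$ private tasks, and call the other tasks common. An input in a group draws a uniform private task of that group with probability $s$, and a uniform common task otherwise. Noise inputs draw uniform common tasks.

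The condition $T\ge n^{1/3}$ implies $T\ge q^{t/2}$. Hence $T/G\gg m$, and the test pair is unseen with probability tending to one.

A private task identifies the group. So the encoder that reveals the cluster satisfies
$$
H(U|Z)\le p\big[s\log M+(1-s)\log(GM)+\log(e/p)\big]\le(1+3\epsilon)pb .
$$
The expected number of examples of a given group on a given common task is at most $2q^t/G\le CMq^{-\epsilon t/2}$. For a common test task, claim 1 of Lemma 5 therefore gives $H\to1$.

For a private test task, apply claim 2 with $\mathcal Z_0$ the set of private tasks. With probability tending to one, we may take $k=(1+\epsilon)t/2$. Moreover, $\mathbb Er\le2mq^t/G=o(M)$. So again $H\to1$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Lemma 6.** *For $\gamma\ge12/t$,*
$$
\mathbb E\sup_{W,\zeta}\Big\{\mathbb E_{PW}\zeta-\mathbb E_{\hat PW}\zeta-\gamma\hat I(X;U|Z)\Big\}\le C\Big(\gamma+\frac1{m\gamma}\Big),
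$$
*where $W$ ranges over encoders and $\zeta(u,y,z)$ over losses with values in $[0,1]$.*

*Proof.* By Jensen's inequality, we may replace $P$ by the empirical law $\hat P'$ of an independent second sample of size $n$. Let $n_x$ count the occurrences of $x$ in the training sample, and let $k_x$ count them in both samples.

We use the models of Section II-D with one change: an entry stores a loss vector in $\{0,1/B,\dots,1\}^{\mathcal Y}$. The value $h(x,y,z)$ is coordinate $y$ of the first matching entry, or $1$ if there is none. Bound (4) still holds. Form the prior from the pooled design, and put
$$
\mathrm{pen}(h)=\sum_xk_x\ln\frac1{\pi(\chi(x)|\tau)} .
$$

*Reduction to models.* Fix the samples, $W$ and $\zeta$. Apply Lemma 2 with $Q=\hat P_{U|Z}$, taken uniform for unseen tasks, and with $c=e$. The sum $S=\sum_{i\le n}\log K(x_i,z_i)$ then satisfies $\mathbb ES\le n(\hat I+C)$, where $\hat I=\hat I(X;U|Z)$.

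List the first $\ell$ symbols of each ordering, padding with dummies. Give the symbols random names, and store their losses rounded up. Call a training example *late* if $K>\ell$. There are at most $S/\log\ell\le2S/t$ late examples.

Set $\chi(x)=\bot$ if $n_x<k_x/4$, or if at least half of the training examples of $x$ are late. Otherwise let $\chi(x)$ be the name of $v(x)$. In the latter case, let $K_x\le\ell$ be the $\lceil n_x/2\rceil$-th smallest value of $K$ over the training examples of $x$. At least $k_x/8$ of these examples have $K\le K_x$, so $\pi(\chi(x)|\tau)\ge\omega(K_x)/16$. At least $k_x/8$ of them have $K\ge K_x$. By (5), it follows that
$$
\mathrm{pen}(h)\le C_1(n+S)
$$
for a constant $C_1$ depending only on $q$.

Names collide at a given example with probability at most $\ell/B$. In the absence of a collision, $h(x,y,z)\ge\zeta(v(x),y,z)$. On a training example that is not late and has $\chi(x)\ne\bot$, the reverse inequality also holds up to $1/B$. The other training examples number at most $6S/t+\Omega$, where
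$$
\Omega=\sum_xn_x\mathbf 1\{n_x<k_x/4\}.
$$
Given $k_x$, the count $n_x$ is hypergeometric with mean $k_x/2$. Hoeffding's inequality gives $\mathbb E\Omega\le N\sup_kke^{-k/8}\le CN$.

Let $h_i$ and $h_i'$ be the values of $h$ on the two samples, and put $\gamma'=\gamma/(4C_1)$. Averaging over the random construction and using $6/t\le\gamma/2$, we obtain
$$
\mathbb E_{\hat P'W}\zeta-\mathbb E_{\hat PW}\zeta-\gamma\hat I\le\frac1n\max_h\Big\{\sum_i(h'_i-h_i)-2\gamma'\mathrm{pen}(h)\Big\}+C\gamma+\frac\Omega n .
$$
The right side does not depend on $W$ or $\zeta$.

*Symmetrization.* The penalty is unchanged when examples are exchanged between the samples. Hence, with independent uniform signs $\varepsilon_i$, the expected maximum is at most
$$
2\,\mathbb E\max_\tau\Xi_\tau,\qquad \Xi_\tau=\max_\chi\Big\{\sum_i\varepsilon_ih_i-\gamma'\mathrm{pen}(h)\Big\}.
$$
For fixed samples and fixed $\tau$, the maximum over $\chi$ splits over the inputs. The expected contribution of an input with $k_x\ge1$ is at most
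$$
\gamma'k_x\ln\sum_{\chi(x)}\pi(\chi(x)|\tau)\,\mathbb E\exp\Big(\frac1{\gamma'k_x}\sum_{i:\,x_i=x}\varepsilon_ih_i\Big)\le\frac1{2\gamma'} .
$$
Thus $\mathbb E\,\Xi_\tau\le N/(2\gamma')$.

Changing one sign changes $\Xi_\tau$ by at most $2$. The bounded differences inequality makes $\Xi_\tau$ sub-Gaussian with variance proxy $n$. By (4), taking the maximum over tables adds at most $\sqrt{2n\ln\#\{\text{tables}\}}\le Cn/t$.

Finally, both $1/t$ and $1/m$ are at most $\gamma+1/(m\gamma)$. This proves the lemma. ∎

The smoothed decoder has log-loss at most $\Lambda$, and its empirical loss is at most $\hat H(Y|UZ)+C/w$. Apply Lemma 6 to this loss divided by $\Lambda$, with $\gamma=\sigma/\Lambda$. The expected risk of the learner is then at most
$$
\mathbb E\min_W\big\{\hat H(Y|UZ)+\sigma\hat I(X;U|Z)\big\}+C\Big(\sigma+\frac{\Lambda^2}{m\sigma}\Big),
$$
where the last term has absorbed $C/w$.

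For a fixed encoder,
$$
\hat H(Y|UZ)\le\mathbb E_{\hat PW}\big[-\log P_{Y|UZ}\big],\qquad \hat I(X;U|Z)\le\mathbb E_{\hat P}\,\mathcal D(P_{U|X}\|P_{U|Z}).
$$
The right sides have means $H(Y|UZ)$ and $I(X;U|Z)$. So the expected minimum is at most $H(Y|XZ)+\Phi_P(\sigma)$, which proves the first claim.

Now let $\sigma=12\Lambda\min\{1,\sigma^*\}$, which is admissible because $\sigma^*\ge1/t$. Concavity gives $\Phi_\Delta(\sigma)\le12\Lambda E^*$. By (9), both $\sigma$ and $\Lambda^2/(m\sigma)$ are at most $12\Lambda E^*/\rho$. The second claim follows. ∎

## References

[1] M. Vera, L. Rey Vega, and P. Piantanida, "Compression-based regularization with an application to multi-task learning," arXiv:1711.07099, 2017.

[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[3] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

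[4] O. Shamir, S. Sabato, and N. Tishby, "Learning and generalization with the information bottleneck," *Theor. Comput. Sci.*, vol. 411, 2010.

[5] M. Vera, P. Piantanida, and L. Rey Vega, "The role of information complexity and randomization in representation learning," arXiv:1802.05355, 2018.

[6] K. Kawaguchi, Z. Deng, X. Ji, and J. Huang, "How does information bottleneck help deep learning?" arXiv:2305.18887, 2023.

[7] M. Sefidgaran, A. Zaidi, and P. Krasnowski, "Minimum description length and generalization guarantees for representation learning," arXiv:2402.03254, 2024.

[8] Y. Seldin and N. Tishby, "PAC-Bayesian analysis of co-clustering and beyond," *J. Mach. Learn. Res.*, vol. 11, 2010.

[9] H. Hafez-Kolahi, S. Kasaei, and M. Soleymani-Baghshah, "Do compressed representations generalize better?" arXiv:1909.09706, 2019.

[10] J. Baxter, "A Bayesian/information theoretic model of learning to learn via multiple task sampling," *Mach. Learn.*, vol. 28, 1997.

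[11] H. J. Jeon, Y. Zhu, and B. Van Roy, "An information-theoretic framework for supervised learning," arXiv:2203.00246, 2022.

[12] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493, 2026.

[13] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[15] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[16] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[17] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

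[18] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.
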